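# Differential approximation of generalized MAX SAT: a classification, and 0-DAPX problems inside Max-NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether every **Max-NP** problem has a polynomial algorithm that avoids the worst solutions whenever this is possible, as MAX SAT does. Unless **P** = **NP**, the answer is no. Assuming **FPT** ≠ **W[1]**, we determine exactly which generalizations of MAX SAT over a finite Boolean constraint language have such an algorithm, and which have a constant differential ratio. For one simple generalization, avoiding the worst solutions is possible in time $N^{O(\log N)}$ and, under the Exponential Time Hypothesis, impossible in time $N^{o(\log N)}$.

## 1 Introduction and preliminaries

This paper is about the versions of MAX SAT in which a clause is a disjunction of small constraints rather than of literals. We measure solutions by their differential ratio. The weakest guarantee this measure can express is a positive ratio, which means returning something better than a worst solution. Our aim is to find out when that is possible.

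A *language* $\Gamma$ is a finite nonempty set of Boolean relations, none of them empty or full. A *$\Gamma$-constraint* is a relation of $\Gamma$ applied to variables, not necessarily distinct. A *$\Gamma$-clause* is a disjunction $\neg C_1\vee\dots\vee\neg C_\ell$ of any number $\ell\ge1$ of negated $\Gamma$-constraints. In MAX GSAT$(\Gamma)$ we are given a list $\varphi$ of $m$ such clauses, repetitions allowed, and we seek an assignment satisfying as many as possible. We write $N$ for the size of $\varphi$. MAX SAT is the case $\Gamma=\{x,\bar x\}$.

We call $\Gamma$:

- *affine* if each of its relations is the solution set of a linear system modulo 2;
- *Schaefer* if it is affine, or its relations are all Horn, all dual Horn, or all expressible in 2CNF;
- *mixed* if, for each $b\in\{0,1\}$, some relation of $\Gamma$ contains $(b,\dots,b)$ and some relation does not.

For an instance $I$ of an **NPO** problem, let $\mathrm{val}(I,y)$ be the value of a solution $y$, and let $\mathrm{opt}(I)$ and $\omega(I)$ be the best and worst values. The *differential ratio* of $y$ is
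$$\delta(I,y)=\frac{|\mathrm{val}(I,y)-\omega(I)|}{|\mathrm{opt}(I)-\omega(I)|},$$
or 1 if the denominator vanishes. An algorithm has a *positive ratio* if $\delta>0$ on every instance. **DAPX** consists of the problems approximable within a positive constant ratio in polynomial time. **0-DAPX** consists of those for which a polynomial algorithm with a positive ratio would imply **P** = **NP**.

**Definition 1** ([6]). We write $\Pi\le_{\mathsf{AF}}\Pi'$ if each instance $I$ of $\Pi$ can be mapped to an instance $I'$ of $\Pi'$, together with a surjection $g$ from the solutions of $I'$ onto those of $I$, so that $\mathrm{val}(I',y)=a\,\mathrm{val}(I,g(y))+K$. Both maps run in polynomial time. The numbers $a\neq0$ and $K$ depend only on $I$, and $a>0$ exactly when the two problems optimize in the same direction.

Such *affine reductions* preserve differential ratios.

Papadimitriou and Yannakakis [14] introduced the logical classes **Max-SNP** ⊆ **Max-NP** and proved that their problems have constant standard ratios. Generalized satisfiability is the propositional form of **Max-NP**. In the standard paradigm the two classes have the same closure under approximation preserving reductions [9]. Their problems also have polynomial kernels when parameterized by the solution value [11].

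Escoffier and Paschos [6] showed that MAX SAT is not in **DAPX** unless **P** = **NP**, so that **Max-NP** is not contained in **DAPX**. They also showed that MAX SAT has a positive ratio. The method of conditional expectations reaches the average value, which exceeds $\omega$ unless the objective is constant. The same argument applies throughout **Max-SNP**. Their two results suggest our question: *does all of* **Max-NP** *have a positive ratio, and if not, where does the property stop?*

We know of no earlier treatment of this question. The classification in [10] and the differential results in [4] concern constraints of bounded arity. The classical members of **0-DAPX**, such as MAX WSAT and minimum independent dominating set [1, 2], owe their hardness to feasibility conditions. In MAX GSAT$(\Gamma)$ every assignment is feasible.

| Language | Example of allowed disjuncts | Approximation | Inapproximability |
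|---|---|---|---|
| Not mixed | $x\wedge\bar y$ | constant ratio | |
| Mixed, affine | literals, parities | $\min\{1,t/m\}$ for any fixed $t$ | not in **DAPX** unless **P** = **NP** |
| Mixed, not affine | conjunctions of two literals | | no positive ratio unless **FPT** = **W[1]** |
| $\{x,\ \bar x\vee\bar y\}$ | literals and $x\wedge y$ | $1/m$ in time $N^{O(\log N)}$ | no positive ratio in time $N^{o(\log N)}$ under ETH |
| Mixed, not Schaefer | conjunctions of three literals | | in **0-DAPX** |

*Table 1: Results for MAX GSAT$(\Gamma)$. Time is polynomial unless stated otherwise.*

The first three rows of Table 1 cover all languages, and the last two refine the third. The fourth row explains the hypothesis **FPT** ≠ **W[1]**: under the Exponential Time Hypothesis (ETH), achieving a positive ratio for that language is neither polynomial nor **NP**-hard. The problems in the last row are complete, under affine reductions, for all polynomially bounded **NPO** problems in which a feasible solution can be found in polynomial time.

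Among mixed languages, the boundary we find is the one that Creignou and Hermann [3] found for counting solutions. Thus a positive ratio is available only where the average value can be computed exactly.

## 2 Affine reductions to generalized satisfiability

A *term* is a possibly empty conjunction of $\Gamma$-constraints and literals, viewed as a 0/1 function. A *signed sum* is an expression $f=\sum_i a_iF_i$, where the $F_i$ are terms and the $a_i$ are integers written in unary.

The objective of MAX GSAT$(\Gamma)$ appears able only to penalize a conjunction. We show that for mixed languages it can also reward one. The tool is the familiar partition of assignments according to the first constraint they violate. Linear combinations of bounded-arity constraints are used for a different purpose in [8].

**Proposition 1.** *Let $\Gamma$ be mixed. From a signed sum $f$ one can construct in polynomial time an instance $\varphi$ of* MAX GSAT$(\Gamma)$, *an integer $K$, and a polynomial time surjection $g$ from the assignments of $\varphi$ onto those of $f$, such that*
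$$\mathrm{val}(\varphi,T)=K+f(g(T))\quad\text{for every }T.$$

**Proof.** For a term $F=C_1\wedge\dots\wedge C_\ell$, we have
$$1-F=\sum_{j=1}^{\ell}\ \sum_{\tau}\ C_1\wedge\dots\wedge C_{j-1}\wedge[\text{the variables of }C_j\text{ take the values }\tau],\tag{1}$$
where $\tau$ ranges over the assignments to the variables of $C_j$ that falsify it. The right side is a sum of $O(\ell)$ terms.

For each $a_i<0$, take $|a_i|$ copies of $F_i$. For each $a_i>0$, take $a_i$ copies of the expansion (1) of $1-F_i$. Discard empty terms. We obtain a list of terms whose sum is $H=K'-f$, for a known integer $K'$.

It remains to eliminate the literals. We construct a list of conjunctions of $\Gamma$-constraints whose sum at $T$ is $H(g(T))$. If this list has $m$ members, their negations form an instance of value $m-K'+f(g(T))$, as required.

Give each relation $R$ the *type* $(R(0,\dots,0),R(1,\dots,1))$. Since $\Gamma$ is mixed, it contains both types 01 and 10, or both types 00 and 11. In the first case, the constraints $R(x,\dots,x)$ supply both literals, and $g$ is the identity.

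Consider the second case. For a tuple $s$, let $R_s(x,y)$ be the constraint obtained by putting $x$ where $s$ has a 1 and $y$ where it has a 0.

- If $R$ has type 11 and $s\notin R$, then $R_s(x,y)\wedge R_s(y,x)$ expresses $x=y$.
- If $R$ has type 00 and $s\in R$, then $B=R_s$ is true at 10 and false at 00 and 11.

Suppose that every relation of $\Gamma$ is closed under complementing all coordinates. Then $B$ expresses $x\ne y$. Add a variable $z$, replace each literal $x$ by $x\ne z$, and replace each literal $\bar x$ by $x=z$. Let $g$ add $z$ modulo 2 to every original variable. This does not change the values of the original $\Gamma$-constraints, so the sum is $H(g(T))$.

Otherwise, some relation $R$ contains a tuple $s$ but not its complement. Then $B\wedge R_s$ expresses $x\wedge\bar y$. Add variables $z_0,z_1$, replace the literals $x$ and $\bar x$ by $x=z_1$ and $x=z_0$, and conjoin $z_1\wedge\bar z_0$ to every term. Also add $H(0,\dots,0)$ copies of each of $z_0\wedge\bar z_1$ and $z_0=z_1$.

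When $(z_0,z_1)=(0,1)$, let $g$ return the values of the original variables. In the other three cases, let it return $(0,\dots,0)$. The sum is again $H(g(T))$, and $g$ is onto. ∎

The objective of MAX SAT is a signed sum over any language. Since MAX SAT is not in **DAPX** unless **P** = **NP** [6, Proposition 18], we obtain the following.

**Corollary 1.** *If $\Gamma$ is mixed, then* MAX SAT $\le_{\mathsf{AF}}$ MAX GSAT$(\Gamma)$. *Hence the latter is not in* **DAPX** *unless* **P** = **NP**.

## 3 Positive results

### 3.1 Polynomial time

**Proposition 2.** *If $\Gamma$ is not mixed and has maximum arity $r$, then* MAX GSAT$(\Gamma)$ *is approximable within differential ratio $2^{-r}$ in polynomial time.*

**Proof.** Some constant assignment satisfies either none or all of the relations. In the first case it satisfies every clause and is optimal.

In the second case $\omega=0$. From each satisfiable clause, choose one constraint that is not identically true. There are at least $\mathrm{opt}$ chosen constraints, and a random assignment falsifies each with probability at least $2^{-r}$. Applying conditional expectations to them gives a value of at least $2^{-r}\mathrm{opt}$. ∎

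For affine languages, higher moments let us gain any fixed number of units over the worst value.

**Proposition 3.** *Let $\Gamma$ be affine and let $t\geq1$ be a fixed integer. An assignment of value at least $\min\{\mathrm{opt},\omega+t\}$ can be found in polynomial time. Its differential ratio is at least $\min\{1,t/m\}$.*

**Proof.** The objective is $v=m-\sum_jF_j$, where $F_j$ indicates the solution set of a linear system modulo 2. For a set $S$ of at most $t$ values, put
$$P_S=\prod_{s\in S}(v-s)^2 .$$
This expands into a linear combination of at most $(m+1)^{2t}$ indicators of linear systems. Gaussian elimination therefore computes the sum of $P_S$ over any subcube in polynomial time.

If the sum over the whole cube is zero, every value of $v$ lies in $S$. Otherwise, fix the variables one at a time while keeping the sum positive. This finds an assignment whose value is outside $S$.

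Start with $S=\{v(0,\dots,0)\}$ and perform this step up to $t$ times, adding each new value to $S$. Either we find all the values of $v$, including the optimum, or we find $t+1$ distinct integer values. In the latter case the largest is at least $\omega+t$. ∎

For MAX SAT, this replaces the constant in the ratio $4.34/(m+4.34)$ of [6] by an arbitrarily large one.

### 3.2 Quasi-polynomial time

Now allow the disjuncts of a MAX SAT clause to include conjunctions $x\wedge y$. Computing the average value then amounts to counting independent sets, which is #**P**-hard. Nevertheless, a short explicit list of assignments reveals whether the objective is constant.

Identify an assignment with its set of true variables, and write $x^S=\prod_{v\in S}x_v$. An ordinary clause is *negative* if all its literals are negative. The next lemma extends the known fact that a nonzero polynomial with $q$ monomials is nonzero at some point with at most $\log_2q$ zeros (see, for example, [15]).

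**Lemma 1.** *Let $f=\sum_{i=1}^q a_i\,x^{S_i}G_i$, where the $a_i$ are real and each $G_i$ is a conjunction of negative clauses of size at most $k$. Let $X$ be minimal under inclusion subject to $f(X)\neq0$. Then, for some $i$,*
$$S_i\subseteq X\qquad\text{and}\qquad |X\setminus S_i|\le k\log_2q .$$

**Proof.** Set the variables outside $X$ to 0, and put $u_v=1-x_v$ for $v\in X$. The summands with $S_i\not\subseteq X$ vanish. By minimality of $X$,
$$f(X)\prod_{v\in X}(1-u_v)=\sum_{i:\,S_i\subseteq X}a_i\,G_i'\prod_{v\in S_i}(1-u_v).\tag{2}$$
Here $G_i'$ is obtained from $G_i$ by also setting $x_v=1$ on $S_i$. It is constant, or a conjunction of positive clauses of size at most $k$ in the variables $u_v$ with $v\in X\setminus S_i$.

Let $\lambda=2^{1/k}-1$. For a function $P$ of the variables $u_v$, define
$$w(P)=\sum_A\lambda^{|A|},$$
where the sum is over the monomials $u^A$ with nonzero coefficient in the multilinear expansion of $P$. This weight is subadditive and is unchanged by nonzero scaling. It is multiplicative on functions of disjoint sets of variables. In particular,
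$$w\Big(\prod_{v\in S}(1-u_v)\Big)=(1+\lambda)^{|S|}=2^{|S|/k}.$$

We claim that $w(G)\le1$ for every conjunction $G$ of positive clauses of size at most $k$. Use induction on the number of variables. The constants 0 and 1 have weights 0 and 1. Otherwise choose a clause $u_1\vee\dots\vee u_\ell$ of $G$, and write
$$G=\sum_{j=1}^{\ell}(1-u_1)\cdots(1-u_{j-1})\,u_j\,G^{(j)},$$
where $G^{(j)}$ is the restriction of $G$ to $u_1=\dots=u_{j-1}=0$, $u_j=1$. Each restriction is again of the same form. Hence
$$w(G)\le\sum_{j=1}^{\ell}(1+\lambda)^{j-1}\lambda=(1+\lambda)^\ell-1\le1 ,$$
which proves the claim.

Taking weights in (2) now gives
$$2^{|X|/k}\le\sum_{i:\,S_i\subseteq X}2^{|S_i|/k}.$$
The largest summand is at least $2^{|X|/k}/q$, and the lemma follows. ∎

The bound is attained. If $G_1,\dots,G_t$ are disjoint negative clauses of size $k$, then $\prod_j(1-G_j)$ expands into $2^t$ summands, all with $S_i=\emptyset$. It is nonzero only when all $kt$ variables are true.

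**Proposition 4.** *Suppose that every relation of $\Gamma$ is a conjunction of positive literals and negative clauses. Then* MAX GSAT$(\Gamma)$ *is approximable within differential ratio $1/m$ in time $N^{O(\log N)}$.*

**Proof.** Let $k$ be the maximum arity and $v$ the objective. The function $f=v-v(\emptyset)$ has the form in Lemma 1 with $q=m+1$, its constant summand having $S_i=\emptyset$. Try all assignments $S_i\cup W$ with $|W|\le k\log_2(m+1)$, and return the best. This takes time $N^{O(\log N)}$.

The list contains $\emptyset$. If $v$ is not constant, Lemma 1 shows that it also contains an assignment of a different value. The better of the two has value at least $\omega+1$. ∎

Complementing all variables gives the same result for conjunctions of negative literals and positive clauses.

## 4 Inapproximability

Call a relation *definable* if it is obtained from a term by existentially quantifying some variables. The next lemma is a variant of the implementation argument of [3]. Its second alternative avoids quantifiers because we will need to negate the implication. The proof is in Appendix A.

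**Lemma 2.** *If $\Gamma$ is not affine, at least one of the following holds:*

*(a) for some $\alpha\in\{0,1\}$, the relation $(u,w)\ne(\alpha,\alpha)$ is definable;*

*(b) the implication $u\to w$ is obtained from one relation of $\Gamma$ by substituting $u$, $w$, 0 and 1 for its arguments.*

We use two standard facts. First, given a graph whose vertices are partitioned into classes $V_1,\dots,V_t$, deciding whether some clique meets every class is **W[1]**-hard with parameter $t$ [5]. Second, ETH excludes time $2^{o(M)}$ for 3SAT with $M$ clauses [7].

**Proposition 5.** *Let $\Gamma$ be mixed and not affine. Unless* **FPT** = **W[1]**, *no polynomial algorithm for* MAX GSAT$(\Gamma)$ *has a positive ratio. Under ETH, no algorithm running in time $N^{o(\log N)}$ has one.*

**Proof.** Given a graph $G$ with classes $V_1,\dots,V_t$, we construct terms $\Phi,Z_1,\dots,Z_t$. The term $\Phi$ contains $\bar z_0\wedge z_1$, and the variables $z_0,z_1$ stand for the constants wherever these are needed.

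In case (a) of Lemma 2, introduce a variable $u_v$ for each vertex $v$, and call $v$ *selected* if $u_v=\alpha$. For every pair of distinct nonadjacent vertices $v,v'$, add to $\Phi$ a term defining $(u_v,u_{v'})\neq(\alpha,\alpha)$, with fresh auxiliary variables. Let $Z_j$ be the conjunction of the literals $u_v\ne\alpha$ over $v\in V_j$.

In case (b), introduce variables $u_v,w_v$, and call $v$ *selected* if $(u_v,w_v)=(1,0)$. Add $u_v\to w_{v'}$ to $\Phi$ for every ordered pair of distinct nonadjacent vertices. Let $Z_j=\bigwedge_{v\in V_j}(u_v\to w_v)$.

In both cases, when $\Phi$ holds, the selected vertices form a clique, and $Z_j$ holds exactly when no vertex of $V_j$ is selected. Conversely, every clique is the selected set of an assignment satisfying $\Phi$. In case (b), it suffices to give the unselected vertices the values $(0,1)$.

Consider the signed sum
$$f=\Phi\prod_{j=1}^t(1-Z_j)=\sum_{J\subseteq\{1,\dots,t\}}(-1)^{|J|}\Big(\Phi\wedge\bigwedge_{j\in J}Z_j\Big).$$
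It takes values in $\{0,1\}$ and vanishes when $z_1=0$. It takes the value 1 somewhere exactly when some clique meets every class.

Proposition 1 converts $f$ into an instance of size $(2^t|G|)^{O(1)}$. If the clique exists, this instance has exactly two values, so any solution $T$ of positive ratio has $f(g(T))=1$. A polynomial algorithm with a positive ratio would therefore decide the clique problem in time $2^{O(t)}|G|^{O(1)}$. This proves the first statement.

For the second, we use the usual division into groups of square-root size, as in [12]. Split the $M$ clauses of a 3SAT formula into $t=\lceil\sqrt M\rceil$ groups of at most $t$ clauses. Let $V_j$ consist of the assignments to the variables of group $j$ that satisfy that group, so $|V_j|\le 8^t$. Join vertices of different classes when they are consistent.

A clique meeting every class exists exactly when the formula is satisfiable. The resulting instance has size $N=2^{O(\sqrt M)}$, so time $N^{o(\log N)}$ would be time $2^{o(M)}$. ∎

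Since **FPT** ≠ **W[1]** implies **P** ≠ **NP**, Corollary 1 and Propositions 2, 3 and 5 give the classification.

**Corollary 2.** *Assume* **FPT** ≠ **W[1]**. *Then* MAX GSAT$(\Gamma)$ *is in* **DAPX** *if and only if $\Gamma$ is not mixed. It has a polynomial algorithm with a positive ratio if and only if $\Gamma$ is affine or not mixed.*

The language $\{x,\bar x\vee\bar y\}$ satisfies the hypotheses of both Propositions 4 and 5.

**Corollary 3.** *Consider* MAX SAT *with conjunctions $x\wedge y$ of two variables also allowed as disjuncts. A positive ratio is achievable in time $N^{O(\log N)}$. Under ETH, it is not achievable in time $N^{o(\log N)}$, and achieving it is not* **NP**-*hard under polynomial time Turing reductions.*

For richer languages, much more is true. Let **PB** be the class of **NPO** problems whose values are polynomially bounded nonnegative integers and for which a feasible solution can be computed in polynomial time.

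**Proposition 6.** *If $\Gamma$ is mixed and not Schaefer, every problem of* **PB** *affinely reduces to* MAX GSAT$(\Gamma)$. *In particular,* MAX GSAT$(\Gamma)$ *is in* **0-DAPX**.

**Proof.** Schaefer [16] proved that if $\Gamma$ is not Schaefer, every Boolean relation is definable in the sense above, where constants are available.

Let $I$ be an instance of a problem in **PB**. Compute a feasible solution $y_0$, of value $v_0$. Encode solutions by strings $s$ of a common polynomial length. Let $h(s)$ be the feasible solution encoded by $s$, or $y_0$ if there is none.

Build a circuit that computes the binary digits $b_0,\dots,b_L$ of $\mathrm{val}(I,h(s))$, where $2^L$ is polynomially bounded. Introduce a variable for each input and gate. Let $\Phi$ be the conjunction of terms defining the gates, each with fresh auxiliary variables. Every $s$ extends to an assignment satisfying $\Phi$, and every such extension has the correct digits.

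Decode an assignment as $h(s)$ if it satisfies $\Phi$, and as $y_0$ otherwise. This map is onto the feasible solutions of $I$. The value of the decoded solution is exactly
$$f=v_0-v_0\Phi+\sum_{l=0}^{L}2^l\,(\Phi\wedge b_l),$$
a signed sum of polynomial size. Apply Proposition 1 to $f$ for a maximization problem, and to $-f$ for a minimization problem. This gives the affine reduction.

Finally, consider the problem in **PB** whose instances are 3CNF formulas and whose solutions are all assignments, with value 1 if the formula is satisfied and 0 otherwise. An algorithm with a positive ratio for this problem decides 3SAT. ∎

We can now return to the logical classes. A **Max-NP** problem maximizes, over choices of relations $S$, the number of tuples $x$ satisfying $\exists y\,\psi(I,S,x,y)$, where $\psi$ is a fixed quantifier-free formula. In **Max-SNP** the existential quantifier is absent.

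Every MAX GSAT$(\Gamma)$ is in **Max-NP**. Let $S$ be the set of true variables, and let the input relation $I_R(c,y)$ say that clause $c$ contains $\neg R(y)$, padding $y$ to the maximum arity. Then $c$ is satisfied exactly when
$$\exists y\ \bigvee_{R\in\Gamma}\big(I_R(c,y)\wedge\neg R(S(y_1),S(y_2),\dots)\big).$$
Also, **Max-NP** ⊆ **PB**. Taking for $\Gamma$ the ordinary clauses of size three gives the answer to our first question.

**Corollary 4.** *Maximizing the number of satisfied formulas in a list of 3DNF formulas is a problem in* **Max-NP** ∩ **0-DAPX**. *It is complete for both* **Max-NP** *and* **PB** *under affine reductions.*

**Max-SNP** differs on both counts. Its problems all have positive ratios, as noted in Section 1, and Appendix B proves the following without any complexity assumption.

**Proposition 7.** **Max-SNP** *has no complete problem under affine reductions.*

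One finer question remains open. Consider a mixed, non-affine Schaefer language not covered by Proposition 4 or its dual. Proposition 5 rules out a positive ratio in polynomial time unless **FPT** = **W[1]**, but we do not know whether achieving one is **NP**-hard or possible in quasi-polynomial time. Lists of 2DNF formulas are a natural case to settle.

## A Proof of Lemma 2

We count the empty relation as affine. Choose a definable non-affine relation $Q$ of least arity $r$. All unary relations are affine, so $r\ge2$.

Fix a coordinate, and let $Q_0,Q_1$ be the slices obtained by setting it to 0 and 1. By minimality, both slices and the projection $A=Q_0\cup Q_1$ are affine. If a slice were empty, $Q$ would be affine. If both were proper subsets of $A$, they would be complementary hyperplanes of $A$, and $Q$ would again be affine. So both slices are nonempty and one contains the other.

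For this paragraph only, complement coordinates so that $\emptyset\ne Q_1\subseteq Q_0$ for every coordinate. This does not affect which slices are affine. Now $Q$ is closed downwards and contains zero and every unit vector. Each affine slice $Q_0$ is therefore a full cube, so $Q$ misses only the all-ones tuple. If $r\geq3$, then $|Q_1|=2^{r-1}-1$ is not a power of two, a contradiction.

Thus $Q$ is a binary relation with three tuples. Suppose that (a) fails. Then $Q$ is an implication. Disequality is not definable, since otherwise $\exists s\,((u\to s)\wedge(s\ne w))$ would give (a).

Let $a,b$ be incomparable tuples of a relation $R\in\Gamma$. Substitute constants where they agree, $u$ where $a>b$, and $w$ where $b>a$. The resulting definable relation contains 10 and 01. It is neither disequality nor a relation from (a), so it is full. Hence $R$ contains $a\wedge b$ and $a\vee b$. Every relation of $\Gamma$ is therefore closed under these two operations.

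Choose a non-affine $R\in\Gamma$, with least tuple $a$ and greatest tuple $c$. Some $b\in R$ has $a\oplus b\oplus c\notin R$. Otherwise $R$, on its nonconstant coordinates, would be closed under conjunction, disjunction and complement, hence under $\oplus$, and would be affine.

Substitute constants where $a=c$, the variable $w$ where $a<b$, and the variable $u$ where $b<c$. The values $(u,w)=00,01,11,10$ give the tuples $a$, $b$, $c$ and $a\oplus b\oplus c$, respectively. The resulting relation is $u\to w$, which proves (b). ∎

## B Proof of Proposition 7

Fix a problem $\Pi$ in **Max-SNP**. There is a constant $k\geq1$ such that, on every instance, its objective is a polynomial of degree at most $k$ in the bits of the solution. Put $t=2^k+1$.

We use two facts from [13]. A Boolean function of degree $d$ depends on at most $d2^d$ variables. A nonzero multilinear polynomial of degree at most $k$ is nonzero on at least a $2^{-k}$ fraction of the cube.

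Suppose that a polynomial of degree at most $k$ takes exactly $t$ values. By interpolation, the indicator of each level set has degree at most $k(t-1)$. The polynomial therefore depends on at most $J$ variables, where $J$ depends only on $k$.

For each ordered partition $(A_1,\dots,A_t)$ of $\{0,1\}^J$ into nonempty sets, the vectors $c$ for which $\sum_ic_i\mathbf 1_{A_i}$ has degree at most $k$ form a subspace of $\mathbb R^t$. This subspace is proper: otherwise each $A_i$ would have density at least $2^{-k}$, although $t>2^k$.

There are finitely many such partitions. We can thus choose distinct positive integers $c_1,\dots,c_t$ whose vector lies in none of these subspaces. No polynomial of degree at most $k$ has value set $\{c_1,\dots,c_t\}$, or any image of this set under an invertible affine map.

On $k+1$ variables, each assignment falsifies exactly one of the $2^{k+1}$ clauses that contain all the variables. Give these clauses multiplicities from $\{c_1,\dots,c_t\}$, using every $c_i$. The resulting instance has value set $\{m-c_1,\dots,m-c_t\}$.

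An affine reduction preserves value sets up to an invertible affine map, because $g$ is onto. Hence MAX E$(k+1)$SAT with repeated clauses, which belongs to **Max-SNP**, does not affinely reduce to $\Pi$. ∎
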